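\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\pat}{\mathit{pat}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\ps}{\mathit{PreSum}}
\newcommand{\iszero}{\textit{IsZero}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Bisimulations for Equivalence and Minimization of Smooth
Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bisimulations for Smooth Recurrent Neural Networks}
\institute{}
\maketitle

\begin{abstract}
We bound the number of rounds of bisimulation refinement on smooth
recurrent neural networks, a class that includes LSTMs, GRUs and Mamba.
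If two such networks agree on all words up to a computable length, which
depends on their size but not on their weights, then they agree on all
words. Equivalence and exact minimization are undecidable for recurrent
ReLU networks. Under Schanuel's conjecture, we show that both are
decidable for smooth networks built from $\exp$ and $\log$, and that
equivalence is Ackermann-complete for SiLU and PSPACE-complete for
$\tanh$. The length bound and the hardness results are unconditional.
The two completeness results are unconditional for all but countably
many values of a gain parameter.
\end{abstract}

\section{Introduction}
A reduced network can stand in for a given one only if the two behave
alike. Two problems therefore underlie exact network reduction: deciding
whether two networks are equivalent, and finding the size of the
smallest network equivalent to a given one. Prabhakar~\cite{prabhakar}
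approached them for feed-forward networks through a bisimulation that
merges neurons with equal activations, biases and pre-sums. Her
criterion is syntactic, and she left semantic notions to future work.

Bisimulation was designed for systems that have a state and run for an
unbounded time, and we study the semantic problems in that setting. For
recurrent neural networks (RNNs) with ReLU activations, equivalence and
minimization are undecidable~\cite{chen}, and so is equivalence with a
weighted automaton~\cite{marzouk}. Marzouk and de la
Higuera~\cite{marzouk} asked whether the undecidability persists for
other non-linear activations. One might expect that it does, since
sigmoidal RNNs can simulate Turing machines~\cite{kilian}.

Our first result (Theorem~\ref{thm:main}) is that bisimulation
refinement on a smooth RNN stops after a computable number of rounds,
although the state space is infinite. The bound is an Ackermann function
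of the size of the network. It is independent of the real weights, the
initial state and the set of input tokens. The cell may contain
products, sigmoid, $\tanh$, SiLU, GELU, softplus, softmax and
normalization layers, nested in any way. We assume no genericity,
stability or boundedness.

Equivalence thus reduces to comparing finitely many real numbers.
Comparing numbers built from $\exp$ and $\log$ is a classical problem,
which is decidable under Schanuel's conjecture. Under that conjecture we
decide equivalence and compute minimum sizes
(Theorem~\ref{thm:decide}), and the answer to the question
of~\cite{marzouk} is negative. For networks that use only arithmetic and
$\exp$, such as LSTMs and GRUs, we give a symbolic algorithm
(Theorem~\ref{thm:algo}). Its positive answers are always correct. If
$e^u$ is replaced by $e^{\tau u}$, then its negative answers are also
correct, with no conjecture, for all but countably many gains $\tau$.

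Next, we show that Ackermannian growth cannot be avoided, even for a
single recurrent layer with SiLU, GELU or softplus activations
(Theorem~\ref{thm:ack}). Equivalence is EXPSPACE-hard for LSTMs and
PSPACE-hard for a $\tanh$ layer (Theorem~\ref{thm:hard}). For $\tanh$ we
obtain the matching upper bound by showing that signed pre-sums capture
the semantics exactly (Theorem~\ref{thm:pspace}). Under Schanuel's
conjecture, equivalence of single-layer RNNs over a finite alphabet is
therefore Ackermann-complete for SiLU and PSPACE-complete for $\tanh$.
Finally, for a $\tanh$ layer that starts at zero and whose neurons all
read a real input vector, pre-sum refinement yields a smallest
equivalent network in polynomial time (Theorem~\ref{thm:min}).

\paragraph{Related work.}
The closest work concerns systems with polynomial updates.
Sontag~\cite{sontag} used Noetherianity to show that finite experiments
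suffice for them. Benedikt, Duff, Sharad and Worrell~\cite{benedikt}
proved that zeroness of polynomial automata is Ackermann-complete. We
follow their outline, with descending chains for the upper bound and
counter machines with resets for the lower bound. Both halves need
different arguments here, because a smooth cell is not polynomial and a
plain recurrent layer has no multiplication gate. That descending chains
of Pfaffian zero sets stabilize goes back to Tougeron~\cite{tougeron}.
We obtain a uniform bound from the estimates
of~\cite{khovanskii,gv95} and the method of controlled
sequences~\cite{figueira}. Our encoding of counters by iterated function
applications is in the spirit of the analysis of Herbrand
equalities~\cite{herbrand}.

Equivalent feed-forward $\tanh$ networks were characterized by
Sussmann~\cite{sussmann} for one hidden layer, and by Vla\v{c}i\'c and
B\"olcskei~\cite{vlacic} in general. Albertini and
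Sontag~\cite{albertini} treated recurrent networks with real inputs
whose input weights are non-zero and pairwise distinct up to sign. Li
and Wu~\cite{liwu} gave identity tests for circuits with at most one
exponential on each path.

\section{Preliminaries}
We write $f^k$ for the $k$-fold composition of a function $f$, and $X^*$
for the set of finite words over $X$.

\paragraph{Fast-growing functions.}
Let $A_0(b)=b+1$ and $A_{j+1}(b)=A_j^{b+1}(b)$. These functions are
increasing, and $A_3$ eventually exceeds every tower of exponentials of
fixed height. The class ACK consists of the problems decidable in time
$A_{p(\ell)}(p(\ell))$, where $\ell$ is the input length and $p$ is
primitive recursive. Hardness for ACK refers to primitive recursive
reductions. No ACK-hard problem is primitive recursive~\cite{schmitz}.

\paragraph{Pfaffian sets.}
A \emph{Pfaffian chain} is a sequence $f_1,\dots,f_r$ of analytic
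functions on $\R^n$ such that every partial derivative
$\partial f_j/\partial z_i$ is a polynomial in $z,f_1,\dots,f_j$. A
\emph{Pfaffian function} is a polynomial in $z$ and the members of a
chain. A \emph{basic set} is a subset of $\R^n$ given by finitely many
conditions $g=0$ or $g>0$, where the functions $g$ have a common chain.
A function or a basic set has \emph{format} at most $b$ if $n$, $r$, the
number of conditions and the degrees of all the polynomials are at most
$b$. The real coefficients play no role in the format.

The following fact combines the stratification theorem of Gabrielov and
Vorobjov~\cite{gv95} with Khovanskii's bound on the number of connected
components~\cite{khovanskii}. Both are surveyed in~\cite{gv04}.

\begin{fact}\label{fact:strat}
There is a function $E\ge 1$, bounded by a tower of exponentials of
fixed height, with the following property. Every basic set of format at
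most $b$ is a finite union of basic sets of format at most $E(b)$ that
are analytic submanifolds of $\R^n$ and have at most $E(b)$ connected
components in total.
\end{fact}

\paragraph{Transcendence.}
\emph{Schanuel's conjecture}, which we need only over the reals, states
that if $v_1,\dots,v_m$ are linearly independent over $\Q$, then
$\Q(v_1,\dots,v_m,e^{v_1},\dots,e^{v_m})$ has transcendence degree at
least $m$.

\begin{fact}[Macintyre and Wilkie~\cite{mw}]\label{fact:mw}
Schanuel's conjecture implies that the first-order theory of
$(\R,+,\times,<,\exp)$ is decidable.
\end{fact}

\begin{fact}[Ax~\cite{ax}]\label{fact:ax}
Let $z_1,\dots,z_m$, with $m\ge1$, be analytic functions on an interval,
and suppose that no non-trivial rational linear combination of them is
constant. Then $\R(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has
transcendence degree at least $m+1$ over $\R$.
\end{fact}

\section{Recurrent Neural Networks}
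In this section, we define the networks and their semantics. We describe
a cell by a circuit, so that one definition covers many architectures.

\begin{definition}
A \emph{smooth circuit} is an acyclic circuit with real inputs, real
constants, binary gates $+$ and $\times$, and unary gates $\exp u$,
$\mathrm{erf}\,u$, $1/u$ and $\log u$. The argument of each gate $1/u$
or $\log u$ must be positive for all real inputs. The \emph{size} is the
number of nodes plus the number of outputs. A circuit without inputs is
\emph{closed}.
\end{definition}

\begin{definition}
A \emph{smooth RNN} is a tuple $\N=(n,X,h_0,F,G)$, where:
\begin{itemize}
\item $n$ is the dimension of the state, and $h_0\in\R^n$ is the initial
state;
\item $X\subseteq\R^d$ is a finite or infinite set of tokens;
\item $F:\R^n\times\R^d\to\R^n$ and $G:\R^n\to\R^p$ are the update and
output maps, given by smooth circuits.
\end{itemize}
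The size of $\N$ is the total size of the two circuits.
\end{definition}

For $w\in X^*$, let $F_w(h)$ be the state reached from $h$ by reading
$w$. Thus $F_w$ is the identity when $w$ is empty, and
$F_{wx}(h)=F(F_w(h),x)$.

\begin{definition}
The semantics of $\N$ is the function $\sem{\N}(w)=G(F_w(h_0))$ on
$X^*$. Two networks with the same tokens and output dimension are
\emph{equivalent} if they have the same semantics.
\end{definition}

\begin{example}\label{ex:nets}
An \emph{Elman network} with activation $\sigma$ has
\[F(h,x)=\sigma(Uh+Wx+b),\qquad G(h)=Ch+a.\]
It is smooth when $\sigma$ is the sigmoid $\sig(u)=1/(1+e^{-u})$,
$\tanh u=2\,\sig(2u)-1$, SiLU $u\,\sig(u)$, GELU
$\frac u2(1+\mathrm{erf}(u/\sqrt2))$, or softplus $\log(1+e^u)$. In an
\emph{LSTM}, each unit holds two numbers $c$ and $h$, updated by
\[c'=\sig(\ell_f)\,c+\sig(\ell_i)\tanh(\ell_g),\qquad
  h'=\sig(\ell_o)\tanh(c').\]
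Here the four functions $\ell$ are affine in the token and the
$h$-values of all units, and the output is affine in the $h$-values.
GRUs, Mamba~\cite{mamba} and stacks of such layers are smooth as well.
For instance, a normalization factor is
$\exp(-\frac12\log(\epsilon+\sum_i u_i^2))$ with $\epsilon>0$.
\end{example}

\begin{example}\label{ex:lm}
With one-hot tokens, a weighted automaton is a smooth RNN with
$F(h,x)=\sum_a x_aM_ah$. A language model assigns to a word a product of
softmax probabilities. If its cell is smooth, then a smooth RNN computes
this weight by keeping the product in one more state coordinate.
\end{example}

When a network is the input of an algorithm, its constants and initial
state are rational. Its token set is a finite subset of $\Q^d$ unless we
say otherwise, and the positivity condition is a promise. We call such a
network or circuit \emph{exp-log} if it has no $\mathrm{erf}$ gate, and
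\emph{exp-rational} if it has no $\log$ gate either.

\begin{proposition}\label{prop:pfaff}
Each output of a smooth circuit of size $s$ is a Pfaffian function of
format $O(s)$.
\end{proposition}
\begin{proof}
Compute $1/u$ before each gate $\log u$, and $e^{-u^2}$ before each gate
$\mathrm{erf}\,u$. The size remains $O(s)$, and every node is analytic
on the whole input space. The derivative of a gate with respect to an
argument is now a polynomial of degree at most $2$ in that gate and
earlier nodes. By the chain rule, each partial derivative of the $j$-th
node is a polynomial of degree at most $2j$ in the first $j$ nodes. So
the nodes form a Pfaffian chain. \qed
\end{proof}

\section{Bisimulation and Semantic Equivalence}
In this section, we define bisimulation on states and bound the number
of rounds needed to reach the coarsest one. Fix smooth RNNs $\N$ and
$\N'$ with the same tokens and output dimension. Primes mark the
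components of $\N'$.

\begin{definition}
A \emph{bisimulation} is a relation $R$ between the states of $\N$ and
$\N'$ such that $h\,R\,h'$ implies $G(h)=G'(h')$ and
$F(h,x)\,R\,F'(h',x)$ for all $x\in X$. The \emph{refinement sequence}
is defined as follows:
\begin{enumerate}
\item $h\sim_0h'$ if $G(h)=G'(h')$;
\item $h\sim_{k+1}h'$ if $h\sim_0h'$ and $F(h,x)\sim_kF'(h',x)$ for all
$x\in X$.
\end{enumerate}
\end{definition}

By induction, $h\sim_kh'$ holds exactly when the two states give the
same output on every word of length at most $k$. The intersection $\sim$
of these relations is the coarsest bisimulation, and the networks are
equivalent if and only if $h_0\sim h_0'$.

\begin{example}
Consider the ReLU network with updates $y'=\max(0,y+1)$ and
$z'=\max(0,y-K)$, initial state zero and output $z$. Its output is zero
for the first $K+1$ steps and positive afterwards. So for ReLU the
number of rounds is unbounded, even with two neurons.
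\end{example}

An analytic function cannot behave in this way on a connected manifold:
either it vanishes everywhere, or its zero set has smaller dimension.
Our first lemma makes this quantitative. A \emph{piece} of format at
most $b$ is a connected component of a basic set that has format at most
$b$ and is an analytic submanifold.

\begin{lemma}\label{lem:cut}
Let $M$ be a piece and $g$ a Pfaffian function, both of format at most
$b$. If $g$ does not vanish identically on $M$, then $M\cap\{g=0\}$ is a
union of at most $E(2b)$ pieces, each of format at most $E(2b)$ and of
dimension less than $\dim M$.
\end{lemma}
\begin{proof}
Let $M$ be a component of the basic set $S$. Concatenating the two
chains shows that $S\cap\{g=0\}$ has format at most $2b$. By
Fact~\ref{fact:strat}, it is a union of at most $E(2b)$ pieces of format
at most $E(2b)$. Each of them is a connected subset of $S$, so it lies
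in $M$ or is disjoint from $M$. Keep those that lie in $M$. If one of
them had the dimension of $M$, it would be open in $M$. Then $g$ would
vanish on all of $M$, by the identity theorem. \qed
\end{proof}

Next, we recall a standard estimate for lexicographic descent
(see~\cite{figueira}), with its short proof.

\begin{lemma}\label{lem:lex}
Let $v_0>v_1>\dots>v_{L-1}$ in the lexicographic order on $\Nat^j$, and
suppose that the entries of $v_k$ are at most $A_3^k(b)$. Then
$L\le A_3^L(b)\le A_{j+3}(b)$.
\end{lemma}
\begin{proof}
The first inequality holds because $A_3(y)>y$. We prove the second by
induction on $j$. For $j=0$ we have $L\le1$. For $j>0$, the first
coordinate starts at a value at most $b$ and never increases. It
therefore splits the sequence into at most $b+1$ blocks on which it is
constant. If a block starts at index $k$ and has length $L'$, the
induction hypothesis gives $A_3^{k+L'}(b)\le A_{j+2}(A_3^k(b))$.
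Combining the blocks gives $A_3^L(b)\le A_{j+2}^{b+1}(b)=A_{j+3}(b)$.
\qed
\end{proof}

The two lemmas bound the length of a descending chain of zero sets.

\begin{lemma}\label{lem:chain}
There is a constant $b_*$ such that the following holds for all
$b\ge\max(b_*,n)$. Let $g_0,\dots,g_{K-1}$ be Pfaffian functions on
$\R^n$, where $g_k$ has format at most $A_3^k(b)$. Let $Y_0=\R^n$ and
$Y_{k+1}=Y_k\cap\{g_k=0\}$. If $Y_{k+1}\ne Y_k$ for all $k<K$, then
$K<A_{n+4}(b)$.
\end{lemma}
\begin{proof}
Choose $b_*\ge1$ such that $yE(2y)\le A_3(y)$ for all $y\ge b_*$, and
put $b_k=A_3^k(b)$. We construct lists $\mathcal M_k$ of at most $b_k$
pieces, of format at most $b_k$, whose union is $Y_k$. The list
$\mathcal M_0$ consists of $\R^n$. To obtain $\mathcal M_{k+1}$, keep
the pieces of $\mathcal M_k$ on which $g_k$ vanishes identically, and
replace every other piece by those given by Lemma~\ref{lem:cut}. The
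number of pieces and their formats are then at most
$b_kE(2b_k)\le b_{k+1}$.

Let $v_k\in\Nat^{n+1}$ list the numbers of pieces in $\mathcal M_k$ of
dimensions $n,n-1,\dots,0$. Since $Y_{k+1}\ne Y_k$, some piece is
replaced. Let $j$ be the largest dimension of a replaced piece. The
counts in dimensions above $j$ are unchanged, and the count in dimension
$j$ drops. Hence $v_0>\dots>v_K$, and Lemma~\ref{lem:lex} gives
$K+1\le A_{n+4}(b)$. \qed
\end{proof}

We can now prove the main theorem. We apply Lemma~\ref{lem:chain} to the
suffixes of a single word, which makes the bound independent of $X$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa\in\Nat$ with the following
property. Let $\N$ and $\N'$ be smooth RNNs with arbitrary real
constants, total state dimension $n$ and total size $s$, and let
\[T=A_{n+4}(\kappa s).\]
Then $\sim_T$ is the coarsest bisimulation. In particular, the networks
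are equivalent if and only if they agree on all words of length at most
$T$.
\end{theorem}
\begin{proof}
Suppose that $h\not\sim h'$. Let $w$ be a shortest word on which these
states give different outputs, and let $L$ be its length. We must show
that $L\le T$. For $0\le i\le L$, let $z_i\in\R^n$ be the pair of states
reached from $(h,h')$ after the first $i$ tokens of $w$. For
$0\le j\le L$, let $v$ be the suffix of $w$ of length $j$, and define
\[g_j(y,y')=\|G(F_v(y))-G'(F'_v(y'))\|_2^2 .\]
The number $g_j(z_i)$ compares the outputs from $h$ and $h'$ on a word
of length $i+j$. By the choice of $w$,
\[g_j(z_i)=0\ \text{ if } i+j<L,\qquad g_j(z_{L-j})\ne0 .\]
With $Y_k$ as in Lemma~\ref{lem:chain}, this gives
$z_{L-k}\in Y_k\setminus Y_{k+1}$ for $0\le k\le L$.

The function $g_j$ has a smooth circuit of size $O(s(j+1))$, in which
the tokens are constants. By Proposition~\ref{prop:pfaff}, there is an
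absolute constant $\kappa\ge b_*$ such that its format is at most
$\kappa s(j+1)\le A_3^j(\kappa s)$. Also $n\le s$.
Lemma~\ref{lem:chain}, with $b=\kappa s$, gives $L+1<T$. \qed
\end{proof}

\begin{remark}
Analyticity alone is not enough. Suppose that a gate $\sin(\pi u)$ is
allowed. Let the state $h$ count the occurrences of each letter, and let
the output be $\sin(\pi\,2^{P(h)^2-1})$ for an integer polynomial $P$.
The output is non-zero exactly when $P(h)=0$. So equivalence with the
zero network encodes Hilbert's tenth problem.
\end{remark}

\section{Equivalence and Minimization Algorithms}
In this section, we turn Theorem~\ref{thm:main} into decision
procedures. For minimization, we need to describe the networks among
which we search.

\begin{definition}
A \emph{template} is an exp-log network in which some constants and some
entries of the initial state are replaced by variables, such that every
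real assignment to the variables gives a smooth RNN. These RNNs are its
\emph{instances}.
\end{definition}

For example, the LSTMs with $m$ units and arbitrary real weights are the
instances of one template.

\begin{theorem}\label{thm:decide}
Equivalence of exp-log networks and the problem of deciding whether a
closed exp-log circuit has value zero are computably reducible to each
other. Under Schanuel's conjecture, the following are decidable, both
for finite $X$ and for $X=\R^d$:
\begin{enumerate}
\item whether two exp-log networks are equivalent;
\item whether a template has an instance equivalent to a given exp-log
network.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, two networks over a finite $X$ are equivalent
if and only if $\sum_{|w|\le T}\|\sem{\N}(w)-\sem{\N'}(w)\|_2^2=0$. This
sum is the value of a closed circuit that we can construct. Conversely,
a closed circuit is the output map of a network with constant output.

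All instances of a template have the same size and state dimension, so
one value of $T$ serves for all of them. The second question thus asks
whether there are real values of the variables such that, for all
$x_1,\dots,x_T\in X$, the outputs agree on every prefix of
$x_1\cdots x_T$. This is a first-order sentence over
$(\R,+,\times,<,\exp)$, and Fact~\ref{fact:mw} applies. The first
question is the case of a template without variables. \qed
\end{proof}

Under the conjecture, trying $m=0,1,2,\dots$ computes the least number
of units of an LSTM with real weights that is equivalent to a given
LSTM. The same holds for GRUs and for exp-log Elman networks. By
Example~\ref{ex:lm}, we can also decide whether a language model with
such a cell is equivalent to a weighted automaton.

Fact~\ref{fact:mw} gives no time bound. For exp-rational networks we now
give a direct algorithm, which also relies less on the conjecture. To
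run a circuit at \emph{gain} $\tau>0$ is to let its exponential gates
compute $e^{\tau u}$. For example, $\tanh u$ becomes $\tanh(\tau u)$.
The usual semantics is gain $1$. We consider only gains at which the
positivity condition holds. For the exp-rational networks of
Example~\ref{ex:nets}, it holds at every gain.

\begin{definition}
Let $K_\tau$ be the smallest subfield of $\R$ that is closed under
$u\mapsto e^{\tau u}$. The gain $\tau$ is \emph{free} if
$e^{\tau u_1},\dots,e^{\tau u_r}$ are algebraically independent over
$\Q$ whenever $u_1,\dots,u_r\in K_\tau$ are linearly independent over
$\Q$.
\end{definition}

The next lemma adapts ideas of Macintyre~\cite{macintyre} and of Bays,
Kirby and Wilkie~\cite{bkw}.

\begin{lemma}\label{lem:free}
All but countably many gains are free. Schanuel's conjecture implies
that the gain $1$ is free.
\end{lemma}
\begin{proof}
Call $v_1,\dots,v_m$ a \emph{ladder} if these numbers are linearly
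independent over $\Q$ and
\begin{equation}\label{eq:ladder}
v_i=R_i(e^{\tau v_1/q},\dots,e^{\tau v_{i-1}/q})\qquad(1\le i\le m)
\end{equation}
for a positive integer $q$ and rational functions $R_i$ over $\Q$. Any
$u_1,\dots,u_r\in K_\tau$ lie in the rational span of a ladder. Indeed,
take a computation of the numbers $e^{\tau u_j}$ by field operations and
exponential gates. List the arguments of these gates in order, and
delete each one that lies in the span of the earlier ones. Moreover, the
exponentials of any two bases of this span generate fields with the same
algebraic closure. So $\tau$ is free provided that
$e^{\tau v_1},\dots,e^{\tau v_m}$ are algebraically independent for
every ladder.

Let $\tau=1$. By~\eqref{eq:ladder}, each $v_i$ is algebraic over
$\Q(e^{v_1},\dots,e^{v_m})$. Schanuel's conjecture then says that this
field has transcendence degree $m$, as required.

Now suppose that $\tau$ is not free. Then
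$P(e^{\tau v_1},\dots,e^{\tau v_m})=0$ for a ladder and a non-zero
polynomial $P$ over $\Q$. Replacing $\tau$ by a variable $t$
in~\eqref{eq:ladder} defines analytic functions $v_i(t)$ on an interval
around $\tau$. They are linearly independent over $\Q$, since their
values at $\tau$ are. Put $y_i(t)=e^{tv_i(t)}$.

We claim that $t,y_1,\dots,y_i$ are algebraically independent over $\R$.
This is clear for $i=0$. Assume it for $i-1$, and let $v$ be a
non-trivial rational combination of $v_1,\dots,v_i$. The function $v$ is
non-zero and algebraic over $\R(y_1,\dots,y_{i-1})$. If $tv$ were
constant, then $t$ would be algebraic over that field too, contrary to
the assumption. So Fact~\ref{fact:ax} applies to $tv_1,\dots,tv_i$.
These functions are algebraic over $\R(t,y_1,\dots,y_i)$, which
therefore has transcendence degree $i+1$. This proves the claim.

It follows that $\tau$ is an isolated zero of $P(y_1(t),\dots,y_m(t))$.
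There are countably many choices of $q,R_1,\dots,R_m,P$, and each gives
countably many isolated zeros. \qed
\end{proof}

\begin{lemma}\label{lem:zero}
There is a procedure \iszero{} that takes a closed exp-rational circuit
of description length $\ell$, runs in time $A_3(O(\ell))$, and decides
at every free gain whether its value is zero. The procedure does not
depend on the gain. If it answers ``zero'', then the value is zero at
every gain.
\end{lemma}
\begin{proof}
Fix a free gain $\tau$. We process the gates in order, and maintain
numbers $v_1,\dots,v_m\in K_\tau$ that are linearly independent over
$\Q$. Initially $m=0$. We store each $v_i$, and the value of each
processed node, as an explicit rational function over $\Q$ of the
numbers $Y_i=e^{\tau v_i}$. These numbers are algebraically independent,
so a stored value is zero exactly when its rational function is zero.

Arithmetic gates are evaluated formally. At an exponential gate with
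argument $u$, we decide whether $u$ lies in the rational span of the
$v_i$, by clearing denominators and solving a linear system. If it does
not, we set $v_{m+1}=u$ and give the gate the value $Y_{m+1}$. Otherwise
$u=\sum_i(p_i/q)v_i$ with integers $p_i$ and $q>0$. We then replace each
$v_i$ by $v_i/q$, substitute $Y_i^q$ for $Y_i$ in all stored functions,
and give the gate the value $\prod_iY_i^{p_i}$.

None of these steps refers to $\tau$. The cost of a step is bounded by a
tower of fixed height in the length of the stored data, which gives the
time bound. Finally, if the circuit is defined at a gain $\tau_0$, then
it is defined and continuous near $\tau_0$. Free gains are dense by
Lemma~\ref{lem:free}, so a value that vanishes at all free gains
vanishes at $\tau_0$. \qed
\end{proof}

\begin{algorithm}[h]
\KwIn{Exp-rational networks $\N,\N'$ over a finite set $X$, with total
state dimension $n$ and total size $s$}
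\KwOut{``Equivalent'', or a distinguishing word}
\caption{\textbf{EquivRNN:} Equivalence Algorithm}
\label{algo:equiv}
$T=A_{n+4}(\kappa s)$\;
\For{$w\in X^*$ with $|w|\le T$}{
  build a closed circuit $D$ for $\|\sem{\N}(w)-\sem{\N'}(w)\|_2^2$\;
  \If{\iszero$(D)$ answers ``non-zero''}{\Return $w$\;}
}
\Return ``Equivalent''\;
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm~\ref{algo:equiv} decides equivalence at every free gain, and
places this problem in ACK. If it answers ``Equivalent'', then the
networks are equivalent at every gain.
\end{theorem}
\begin{proof}
A gain changes only the coefficients of the chain in
Proposition~\ref{prop:pfaff}, so Theorem~\ref{thm:main} holds at every
gain with the same $T$. Correctness follows from Lemma~\ref{lem:zero}.
On an input of length $\ell$, there are at most $(|X|+1)^T$ calls to
\iszero, each on a circuit of length polynomial in $\ell T$. The total
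time is bounded by a fixed number of iterations of $A_{\ell+4}$ at
$O(\ell)$, and hence by $A_{\ell+5}(O(\ell))$. \qed
\end{proof}

\begin{remark}
At gain $1$, a returned word can be confirmed by evaluating both outputs
to increasing precision. The resulting procedure never errs, and it
halts unless Schanuel's conjecture is false. In contrast, it is
undecidable whether two smooth RNNs stay within a given distance
$\delta>0$. This already follows from Example~\ref{ex:lm} and the
threshold problem for probabilistic automata~\cite{paz}.
\end{remark}

\section{Lower Bounds}
In this section, we show that the bound of Theorem~\ref{thm:main} cannot
be made primitive recursive, and we prove hardness for standard
architectures. Nothing here depends on a conjecture. Tokens are one-hot,
and $x_t$ is the coordinate of the letter $t$.

A \emph{counter machine} has finitely many control states, counters
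$1,\dots,k$ with values in $\Nat$, and transitions $t=(p,\mathit{op},q)$.
The operation increments, decrements or resets one counter. A decrement
is enabled only if the counter is positive, and there are no zero tests.
The \emph{control reachability} problem asks whether a state $q_f$ can
be reached from $q_0$ with all counters initially zero. It is
ACK-hard~\cite{schnoebelen,schmitz}, and it is EXPSPACE-hard without
resets~\cite{lipton}.

An Elman network receives its token additively, so it has no gate that
multiplies a counter by $0$ or $1$. It can select between values only at
the price of distorting them by a fixed function $\psi$. We therefore
store a counter as a number of applications of $\psi$.

\begin{theorem}\label{thm:ack}
Let $\sigma$ be GELU, softplus, or SiLU at any gain. It is ACK-hard to
decide whether an Elman network with activation $\sigma$, rational
weights and initial state zero has output zero on all words. The length
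of a shortest word with non-zero output is not bounded by any primitive
recursive function of the description length.
\end{theorem}
\begin{proof}
Each of these activations satisfies $\sigma(u)-\sigma(-u)=u$. The even
function $\eta(u)=\sigma(u)+\sigma(-u)$ equals
$u\,\mathrm{erf}(u/\sqrt2)$, $\log(2+2\cosh u)$ or $u\tanh(\tau u/2)$,
respectively. In each case $0<\eta'(u)<2$ for $u>0$. For softplus the
derivative is $\tanh(u/2)$. In the other cases $\eta(u)=u\phi(u)$, where
$\phi$ is concave and increases from $0$ to $1$ on $[0,\infty)$, so that
$0\le u\phi'(u)\le\phi(u)$. Define
\[a\star b=\tfrac18\big(\eta(a+b)-\eta(a-b)\big),\qquad
  \psi(a)=a\star1 .\]
Then $a\star b=0$ if and only if $|a+b|=|a-b|$, that is, $ab=0$. For
$a>0$ we have $\psi(a)=\frac18(\eta(1+a)-\eta(1-a))\in(0,a/2]$. So the
numbers $\psi^\nu(1)$, for $\nu\in\Nat$, are pairwise distinct.

Given a counter machine, take a letter for each transition and a restart
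letter $\circ$. Consider vectors $z$ that consist of a flag $f_q$ for
each control state and registers $r_0,\dots,r_k$. For a transition $t$,
let $g_t=r_i-r_0$ if $t$ decrements counter $i$, and let $g_t=1$ if $t$
is not a decrement. For $0\le i\le k$, let
\[\rho_{t,i}=\begin{cases}
\psi^2(r_i)&\text{if $t$ increments counter $i$,}\\
r_i&\text{if $t$ decrements counter $i$,}\\
\psi(r_0)&\text{if $t$ resets counter $i$,}\\
\psi(r_i)&\text{otherwise.}
\end{cases}\]
Define $z'=\Phi(z,x)$ by
\[f'_q=[q=q_0]\,x_\circ+\sum_{t=(p,\mathit{op},q)}(f_p\star g_t)\star x_t,
\qquad r'_i=x_\circ+\sum_t\rho_{t,i}\star x_t ,\]
where $[q=q_0]$ is $1$ if $q=q_0$ and $0$ otherwise.

Start from $z=0$. The flags remain zero until the first restart. A
restart sets $f_{q_0}$ and all registers to $1$, and the other flags to
$0$. From then on $r_i=\psi^{\nu_i}(1)$ for some $\nu_i\in\Nat$, because
the letter $t$ gives $r_i'=\psi(\rho_{t,i})$. This letter raises $\nu_0$
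by $2$. It raises $\nu_i$ by $3$ for an increment and by $1$ for a
decrement, makes it equal to the new $\nu_0$ for a reset, and raises it
by $2$ otherwise. So along a run, $\nu_i-\nu_0$ is the value of counter
$i$, and $g_t\ne0$ exactly when the operation of $t$ is enabled.

After the letter $t=(p,\mathit{op},q)$, all flags other than $f_q$ are
zero. The flag $f_q$ is non-zero exactly when $f_p$ and $g_t$ were
non-zero. By induction, $f_q\ne0$ if and only if a restart has occurred
and the letters since the last one form a run from $q_0$ to $q$.

It remains to implement $\Phi$. It is a composition of three layers,
each of whose coordinates is a sum of linear forms and $\star$-products
of linear forms in the preceding layer. The first layer reads $(z,x)$
and computes $\psi(r_i)$ and $f_p\star g_t$. The second computes
$\psi^2(r_i)$, and the third computes $z'$. Values needed later are
copied, and the constant $1$ is the sum of the coordinates of $x$. Every
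layer maps $0$ to $0$.

Each coordinate of a layer is a fixed rational linear combination of
neurons, with two neurons for a linear form and four for a
$\star$-product. Form an Elman network with three blocks of neurons, one
for each layer. Each block reads these combinations from the cyclically
preceding block, and the first block also reads the token. If $z_j$ is
the vector held by the third block after $j$ tokens, and $x^{(j)}$ is
the $j$-th token, then
\[z_0=z_1=z_2=0,\qquad z_{j+3}=\Phi(z_j,x^{(j+1)}).\]
So the network runs three interleaved copies of the simulation. Let its
output be the flag $f_{q_f}$ of $z_j$. Some word has non-zero output if
and only if $q_f$ is reachable, and the construction takes polynomial
time.

Such a word is at least as long as a shortest run to $q_f$. A primitive
recursive bound on its length would thus make control reachability
primitive recursive, which is impossible. \qed
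\end{proof}

The network above is equivalent to one without neurons exactly when its
output is always zero. So minimization is ACK-hard as well. Combining
the theorem with Theorem~\ref{thm:algo} and Lemma~\ref{lem:free} gives
the following.

\begin{corollary}
Equivalence of SiLU Elman networks is ACK-complete at all but countably
many gains. Under Schanuel's conjecture, it is ACK-complete at gain $1$.
\end{corollary}

The construction copies values by means of $\sigma(u)-\sigma(-u)=u$,
which fails for $\tanh$. We can still implement monotone logic with
$\tanh$, and the cells of an LSTM supply counters without resets.

\begin{theorem}\label{thm:hard}
Equivalence is PSPACE-hard for $\tanh$ Elman networks with initial state
zero, at every gain. It is EXPSPACE-hard for LSTMs.
\end{theorem}
\begin{proof}
By the addition formula,
\[a\wedge b:=\tanh a+\tanh b-\tanh(a+b)=\tanh a\,\tanh b\,\tanh(a+b).\]
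For $a,b\ge0$, this is non-negative, and it is positive exactly when
both arguments are. Also $0\wedge b=0$ for every real $b$. These
properties hold at every gain. A \emph{signal} is a quantity that is
updated at each step to a sum of terms $a\wedge b$, where $a$ and $b$
are affine in the token and the previous signals. An Elman network holds
a signal as a linear combination of neurons, with three neurons per
term.

Deciding whether $k$ deterministic finite automata accept a common word
is PSPACE-hard~\cite{kozen}. Add a restart letter $\circ$. For each
state $q$ of each automaton, use a signal with initial value zero and
update
\[f'_q=[q\text{ is initial}]\,(x_\circ\wedge x_\circ)
  +\sum_{p\xrightarrow{a}q}f_p\wedge x_a .\]
Then $f_q>0$ exactly when a restart has occurred and the letters since
the last one lead the automaton to $q$. For each automaton, form the sum
of the signals of its accepting states. Place these sums at the leaves
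of a complete binary tree, with repetitions if necessary. Each inner
node is a signal that starts at zero and is updated to the $\wedge$ of
its children. The root is the output. It is non-zero on some word
exactly when all leaves can be positive at the same time, that is, when
the automata accept a common word.

For LSTMs, we reduce from control reachability without resets. Consider
units with $\ell_f=\ell_i=0$, $\ell_g=1$ and initial value $c=0$. After
$j\ge1$ steps they all have the same value $\gamma_j=\tanh c>0$. If two
of them have $\ell_o=2u$ and $\ell_o=-2u$, their $h$-values differ by
$\gamma_j\tanh u$. So an LSTM implements signals up to a positive factor
at each step. We can initialize a signal to $0$ or $1$ through the
initial $h$-values, after adding a term $0\wedge0$ if its sum is empty.

For a counter $m$, let $I_m$ and $D_m$ be the sums of $x_t$ over the
transitions that increment and decrement it, respectively. Use two units
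$m^+$ and $m^-$ with $\ell_i=\ell_g=\ell_o=0$ and initial values $c=1$,
$h=0$. Let $\ell_f=1-D_m$ for $m^+$ and $\ell_f=1-I_m$ for $m^-$. If the
increments read so far outnumber the decrements by $\nu\in\Z$, then
$c_{m^+}/c_{m^-}=(\sig(1)/\sig(0))^\nu$. Hence $d_m=h_{m^+}-h_{m^-}$ has
the sign of $\nu$. Now use the signals
\[f'_q=\sum_{t=(p,\mathit{op},q)}f_p\wedge x_t,\qquad
  y'_m=y_m\wedge(d_m+1-D_m).\]
The signals $f_{q_0}$ and $y_m$ start at $1$, and the others at $0$.
Then $f_q>0$ exactly when the word is a path from $q_0$ to $q$ in the
control graph. The signal $y_m$ is positive until counter $m$ is
decremented at zero, and it is zero from then on. A tree as above, with
leaves $f_{q_f},y_1,\dots,y_k$, has non-zero output on some word exactly
when $q_f$ is reachable.

In both cases we compare the network with the zero network. Both
complexity classes are closed under complement. \qed
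\end{proof}

\section{Pre-sums and $\tanh$ Networks}
In this section, we show that a signed form of the pre-sums
of~\cite{prabhakar} describes $\tanh$ Elman networks exactly. The
notation $U,W,b,C,a$ is that of Example~\ref{ex:nets}.

\begin{definition}
Let $u=(u_1,\dots,u_n)$ be a tuple of numbers, vectors or functions. Its
\emph{pattern} $\pat(u)$ consists of:
\begin{enumerate}
\item the set of indices $j$ with $u_j=0$;
\item the partition of the other indices into groups, where $i$ and $j$
share a group if $u_i=\pm u_j$;
\item for each group $S$ and $j\in S$, the sign $\epsilon_j$ with
$u_j=\epsilon_ju_S$, where $u_S=u_{\min S}$.
\end{enumerate}
For a group $S$ and a neuron $j$, let
$\ps(S,j)=\sum_{i\in S}\epsilon_iU_{ji}$.
\end{definition}

There are at most $(2n+1)^n$ patterns. In a state $h$ with pattern
$\Pa$, the argument of neuron $j$ on the token $x$ is
\begin{equation}\label{eq:pre}
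(Wx+b)_j+\sum_{S\in\Pa}\ps(S,j)\,h_S .
\end{equation}
The next lemma shows that two such expressions are equal only if their
coefficients are.

\begin{lemma}\label{lem:indep}
Let $\tau$ be free. If $u_1,\dots,u_r\in K_\tau$ are non-zero and
pairwise distinct up to sign, then
$1,\tanh(\tau u_1),\dots,\tanh(\tau u_r)$ are linearly independent over
$\Q$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_m$ be a basis of the additive group generated by the
numbers $2u_j$, and put $Y_i=e^{\tau v_i}$. Then
$\tanh(\tau u_j)=(Y^{\alpha_j}-1)/(Y^{\alpha_j}+1)$, where the vectors
$\alpha_j\in\Z^m$ are non-zero and distinct up to sign. The $Y_i$ are
algebraically independent, so a rational linear relation is an identity
of rational functions in $Y$.

Choose $\lambda\in\Z^m$ such that the integers
$n_j=\langle\lambda,\alpha_j\rangle$ are non-zero and have distinct
absolute values, and substitute $Y_i=t^{\lambda_i}$. Since $\tanh$ is
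odd, we may assume that $n_j>0$. At $t=0$,
\[\frac{t^{n_j}-1}{t^{n_j}+1}=-1+2t^{n_j}+O(t^{2n_j}).\]
If some of these functions have non-zero coefficients in the relation,
take the one with the least $n_j$. Its term $t^{n_j}$ cannot cancel. So
all these coefficients are zero, and then so is the constant term. \qed
\end{proof}

\begin{theorem}\label{thm:pspace}
At every free gain, equivalence of $\tanh$ Elman networks with rational
weights is PSPACE-complete. Two inequivalent networks with $n$ neurons
in total differ on a word of length at most $(2n+1)^n$.
\end{theorem}
\begin{proof}
Place the networks side by side and subtract their outputs. We must
decide whether the resulting network always has output zero. The empty
word is checked directly.

Let $h$ be reached by a non-empty word, and let $\Pa=\pat(h)$. Then
$h=\tanh(\tau u)$ for some $u\in K_\tau^n$, and $\pat(u)=\Pa$ because
$\tanh$ is odd and injective. By Lemma~\ref{lem:indep}, the number $1$
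and the numbers $h_S$ are linearly independent over $\Q$.
By~\eqref{eq:pre}, the pattern of $F(h,x)$ is therefore the pattern of
the $n$ rational vectors
\[\big((Wx+b)_j,\ (\ps(S,j))_{S\in\Pa}\big),\qquad j=1,\dots,n.\]
Likewise, the output at $h$ is zero if and only if $a=0$ and
$\sum_{i\in S}\epsilon_iC_{li}=0$ for every group $S$ and row $l$.

So the next pattern, and whether the output vanishes, are computable in
polynomial time from the current pattern and the token. The pattern
after the first token $x$ is that of the rational vector $Uh_0+Wx+b$. We
can thus guess a word with non-zero output while storing only one
pattern, and Savitch's theorem gives membership in PSPACE. Along a
shortest such word, the patterns after the non-empty prefixes are
distinct, which gives the length bound. Hardness is
Theorem~\ref{thm:hard}. \qed
\end{proof}

When every real vector is a token, the patterns evolve monotonically
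from the zero state, and we recover partition refinement. Let $W_j$ be
the $j$-th row of $W$, and let $\nxt(\Pa)$ be the pattern of the vectors
$(W_j,b_j,(\ps(S,j))_{S\in\Pa})$. The \emph{quotient} $\N/\Pa$ has one
neuron for each group and starts at zero. The neuron of $S'$ takes its
input weights and bias from $\min S'$. Its weight from $S$ is
$\ps(S,\min S')$, and its output column is
$\sum_{i\in S'}\epsilon_iC_{\cdot i}$.

\begin{algorithm}[h]
\KwIn{A $\tanh$ Elman network $\N$ with $n$ neurons and $h_0=0$}
\KwOut{A reduced network $\widehat\N$}
\caption{\textbf{MinRNN:} Minimization Algorithm}
\label{algo:min}
$\Pa_0=\pat(0,\dots,0)$\;
\For{$t=1,\dots,n$}{$\Pa_t=\nxt(\Pa_{t-1})$\;}
delete from $\N/\Pa_n$ the neurons with no path of non-zero weights to
an output\;
\Return the resulting network $\widehat\N$\;
\end{algorithm}

\begin{theorem}\label{thm:min}
Let $\N$ be a $\tanh$ Elman network with real weights, $X=\R^d$,
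$h_0=0$, and no zero row in $W$. Algorithm~\ref{algo:min} returns an
equivalent network, and no equivalent $\tanh$ Elman network has fewer
neurons. For rational weights, it runs in polynomial time.
\end{theorem}
\begin{proof}
The algorithm only adds and compares signed weights, so the time bound
is clear. Let $V(\Pa)\subseteq\R^n$ be the subspace defined by the
relations $h_j=0$ and $h_j=\epsilon_jh_S$ of $\Pa$. It determines $\Pa$.
By~\eqref{eq:pre}, $\nxt(\Pa)$ records exactly the relations of this
kind that $Uh+Wx+b$ satisfies for all $h\in V(\Pa)$ and $x\in\R^d$. So
$\nxt$ preserves inclusion of these subspaces. Since $V(\Pa_0)=\{0\}$,
the subspaces $V(\Pa_t)$ increase, and continuing the iteration gives
$\Pa_t=\Pa_n$ for all $t\ge n$. As $\tanh$ is odd, $V(\Pa_n)$ is
invariant under the update. The quotient is the restriction of $\N$ to
this subspace, and the deleted neurons do not affect its output. Hence
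$\widehat\N$ is equivalent to $\N$.

For minimality we use Sussmann's lemma~\cite{sussmann}: if non-constant
affine functions are pairwise distinct up to sign, then their hyperbolic
tangents and the function $1$ are linearly independent over $\R$. Regard
a neuron at time $t\ge1$ as an analytic function of the first $t$
tokens. Given finitely many neurons, we can fix the first $t-1$ tokens
so that those which are distinct up to sign remain so as functions of
the last token. The lemma then yields the following statement.
\begin{quote}
$(*)$ Suppose that a neuron with a non-zero input row has a non-zero
coefficient in an affine relation among neurons at time $t$. Then it
equals another of these neurons at time $t$, up to sign.
\end{quote}

We claim that the neurons of $\N$ at time $t$, as functions, have
pattern $\Pa_t$. This holds for $t=0$. If it holds for $t$, then by
$(*)$ the functions $h_S$, the function $1$ and the coordinates of the
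next token are linearly independent. By~\eqref{eq:pre}, it then holds
for $t+1$. In particular, the neurons of $\widehat\N$ are pairwise
distinct up to sign at every time $t>n$.

Let $\N'$ be any equivalent $\tanh$ Elman network. We show that at every
time $t>n$, each neuron $j$ of $\widehat\N$ equals a neuron of $\N'$ up
to sign. We use induction on the length of a shortest path from $j$ to
an output. Suppose first that $j$ has a non-zero output weight. Then
equality of the outputs at time $t$ is an affine relation among the
neurons of both networks in which $j$ has a non-zero coefficient.
Otherwise, $j$ feeds a neuron $l$ that is closer to an output. At time
$t+1$, the neuron $l$ equals a neuron of $\N'$ up to sign, so their
arguments agree up to the same sign. Setting the last token to zero
again gives an affine relation at time $t$ in which $j$ has a non-zero
coefficient.

In both cases $(*)$ gives another neuron equal to $j$ up to sign, and it
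must belong to $\N'$. At a fixed time $t>n$, different neurons of
$\widehat\N$ need different neurons of $\N'$. So $\N'$ has at least as
many neurons as $\widehat\N$. \qed
\end{proof}

\section{Conclusions}
We showed that the coarsest bisimulation of smooth RNNs is reached after
a computable number of rounds that does not depend on the weights, and
that this number has no primitive recursive bound. Under Schanuel's
conjecture, equivalence and minimum size are computable for exp-log
networks, and equivalence of Elman networks is ACK-complete for SiLU and
PSPACE-complete for $\tanh$.

Several questions remain. Our general decision procedures at gain $1$
depend on the conjecture. By Theorem~\ref{thm:decide}, removing it for
exp-log equivalence amounts to solving the zero problem for exp-log
constants. For LSTMs, we leave a gap between EXPSPACE and ACK. All our
results concern exact real arithmetic and states of fixed dimension, so
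they do not cover transformers whose cache grows with the input.

\begin{thebibliography}{99}
\bibitem{albertini} Albertini, F., Sontag, E.D.: For neural networks,
function determines form. Neural Networks 6 (1993)
\bibitem{ax} Ax, J.: On Schanuel's conjectures. Ann. of Math. 93 (1971)
\bibitem{bkw} Bays, M., Kirby, J., Wilkie, A.J.: A Schanuel property for
exponentially transcendental powers. Bull. London Math. Soc. 42 (2010)
\bibitem{benedikt} Benedikt, M., Duff, T., Sharad, A., Worrell, J.:
Polynomial automata: zeroness and applications. In: LICS (2017)
\bibitem{chen} Chen, Y., Gilroy, S., Maletti, A., May, J., Knight, K.:
Recurrent neural networks as weighted language recognizers. In: NAACL
(2018). arXiv:1711.05408
\bibitem{figueira} Figueira, D., Figueira, S., Schmitz, S., Schnoebelen,
P.: Ackermannian and primitive-recursive bounds with Dickson's lemma.
In: LICS (2011)
\bibitem{gv95} Gabrielov, A., Vorobjov, N.: Complexity of
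stratifications of semi-Pfaffian sets. Discrete Comput. Geom. 14 (1995)
\bibitem{gv04} Gabrielov, A., Vorobjov, N.: Complexity of computations
with Pfaffian and Noetherian functions. In: Normal Forms, Bifurcations
and Finiteness Problems in Differential Equations. Kluwer (2004)
\bibitem{mamba} Gu, A., Dao, T.: Mamba: linear-time sequence modeling
with selective state spaces. arXiv:2312.00752 (2023)
\bibitem{khovanskii} Khovanskii, A.G.: Fewnomials. American Mathematical
Society (1991)
\bibitem{kilian} Kilian, J., Siegelmann, H.T.: The dynamic universality
of sigmoidal neural networks. Inform. and Comput. 128 (1996)
\bibitem{kozen} Kozen, D.: Lower bounds for natural proof systems. In:
FOCS (1977)
\bibitem{liwu} Li, J., Wu, M.: Identity testing for circuits with
exponentiation gates. arXiv:2506.04529 (2025)
\bibitem{lipton} Lipton, R.J.: The reachability problem requires
exponential space. Technical report, Yale University (1976)
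\bibitem{macintyre} Macintyre, A.: Schanuel's conjecture and free
exponential rings. Ann. Pure Appl. Logic 51 (1991)
\bibitem{mw} Macintyre, A., Wilkie, A.J.: On the decidability of the
real exponential field. In: Kreiseliana. A K Peters (1996)
\bibitem{marzouk} Marzouk, R., de la Higuera, C.: Distance and
equivalence between finite state machines and recurrent neural networks:
computational results. arXiv:2004.00478 (2020)
\bibitem{herbrand} M\"uller-Olm, M., R\"uthing, O., Seidl, H.: Checking
Herbrand equalities and beyond. In: VMCAI (2005)
\bibitem{paz} Paz, A.: Introduction to Probabilistic Automata. Academic
Press (1971)
\bibitem{prabhakar} Prabhakar, P.: Bisimulations for neural network
reduction. arXiv:2110.03726 (2021)
\bibitem{schmitz} Schmitz, S.: Complexity hierarchies beyond elementary.
ACM Trans. Comput. Theory 8 (2016)
\bibitem{schnoebelen} Schnoebelen, P.: Revisiting Ackermann-hardness for
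lossy counter machines and reset Petri nets. In: MFCS (2010)
\bibitem{sontag} Sontag, E.D.: On the observability of polynomial
systems, I: finite-time problems. SIAM J. Control Optim. 17 (1979)
\bibitem{sussmann} Sussmann, H.J.: Uniqueness of the weights for minimal
feedforward nets with a given input-output map. Neural Networks 5 (1992)
\bibitem{tougeron} Tougeron, J.-C.: Alg\`ebres analytiques
topologiquement noeth\'eriennes. Th\'eorie de Khovanskii. Ann. Inst.
Fourier 41 (1991)
\bibitem{vlacic} Vla\v{c}i\'c, V., B\"olcskei, H.: Affine symmetries and
neural network identifiability. Adv. Math. 376 (2021). arXiv:2006.11727
\end{thebibliography}
\end{document}
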